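# Sharp Stepsize Conditions Separate the Accelerated Three-Operator Splitting Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadiev, Condat and Richtárik (2026) derived four accelerated methods for minimizing $f(x)+g(x)+h(Kx)$. Two of them, ACV-I and ACV-II, reflect the point passed to the gradient of $f$. The other two, APDTR-I and APDTR-II, reflect the gradient itself. The four methods are equivalent on quadratic problems, and they have the same guarantees under the condition $\|K\|^2\eta_x\eta_y+L_f\eta_x\eta_z\le1$. We show that they nevertheless have different regions of convergence. The best constant on the right-hand side is $4/3$ for ACV and $1$ for APDTR. We determine the exact stepsize region of ACV for every $\eta_z$, and that of APDTR for $\eta_z\ge1$. In the accelerated regime $\eta_z\to0$, with $K=0$, the threshold on $L_f\eta_x\eta_z$ for gradient reflection is $1+\Theta(\eta_z^{1/3})$. The obstruction is a periodic travelling wave in a nonnegatively constrained problem, and it persists under strong convexity.

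## 1 Introduction

The range of stepsizes for which a method converges is one of its basic characteristics. Gradient descent converges on all $L$-smooth convex problems exactly when its stepsize is below $2/L$. The Chambolle–Pock algorithm (CP) (Chambolle and Pock, 2011) converges on all convex problems exactly when $\|K\|^2\eta_x\eta_y<4/3$ (Banert et al., 2023). In both cases a scalar quadratic problem already reveals the boundary.

We consider the composite problem
$$\min_x\ f(x)+g(x)+h(Kx),\tag{1}$$
where the three functions are convex and $f$ is smooth. Sadiev et al. (2026) dualize $f$, apply a Bregman version of CP, and obtain the Accelerated Condat–Vũ methods (ACV-I, ACV-II) and the Accelerated Primal–Dual Twice Reflected methods (APDTR-I, APDTR-II). Each has a primal stepsize $\eta_x$, a dual stepsize $\eta_y$ and an averaging parameter $\eta_z$. Acceleration corresponds to small $\eta_z$.

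Nothing in that analysis distinguishes the four methods. Their Lyapunov functions differ only in two signs, their rates are equal, and they share the condition
$$\|K\|^2\eta_x\eta_y+L_f\eta_x\eta_z\le1.\tag{2}$$
Spectral analysis cannot distinguish them either, since on quadratic problems they are one iteration written in different variables.

We ask whether the four methods are really interchangeable, and show that they are not. For ACV, the quadratic stability region is the true region. For APDTR, this holds when $\eta_z\ge1$ and fails when $\eta_z$ is small.

## 2 Related Work

**Accelerated Splitting Methods.** For $K=0$, ACV and APDTR reduce to Accelerated Proximal Gradient Descent (APGD) and Accelerated Proximal Gradient Extrapolation (APGE). These are the methods of Lan and Zhou (2018a, 2018b) with extrapolation parameter one. For $\eta_z=1$ and $z^0=x^0$, ACV is the method of Condat (2013) and Vũ (2013). The limit $\eta_z\to\infty$ of APDTR is the PDTR method of Malitsky and Tam (2026), which (2) does not cover. Other accelerated schemes for (1) are due to Driggs et al. (2024) and Condat et al. (2026).

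**Enlarged Stepsizes.** The constant $4/3$ for CP and related non-accelerated methods appears in He et al. (2022), Banert et al. (2023) and Yan and Li (2024). Upadhyaya (2026) treats smaller extrapolation parameters. We take from this literature the alternating scalar example and the idea of using inequalities between consecutive proximal steps. The classical Condat–Vũ condition is $\|K\|^2\eta_x\eta_y+L_f\eta_x/2<1$; see Dai and Yan (2026) for recent rates under it. For monotone Lipschitz operators, Shehu (2026) shows that the bound $1/(2L)$ of Malitsky and Tam (2020) for forward-reflected-backward splitting is sharp. These results do not involve an averaging parameter.

**Multipliers and Cycles.** Our convergence criterion uses the multipliers of Zames and Falb (1968) and Willems and Brockett (1968), with the continuation argument of Megretski and Rantzer (1997). Lessard et al. (2016) brought these tools to optimization. Goujaud et al. (2023) use symmetric cycles and squared distances to polytopes to show that the heavy-ball method does not accelerate, and we borrow both devices. Pokutta and Stellato (2026) superpose rotating trajectories to study the worst case of Nesterov's method.

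### 2.1 Contributions

Our results are listed below and compared with earlier conditions in Table 1.

- **The Exact Region of ACV.** We give a necessary and sufficient condition for convergence, for every $\eta_z$. The accelerated linear rate persists when $1$ is replaced by $4/3$ in (2).
- **The Exact Region of APDTR for $\eta_z\ge1$.** It equals that of ACV. The result extends to PDTR.
- **A Separation in the Accelerated Regime.** The threshold of APGE is $1+\Theta(\eta_z^{1/3})$. Hence the constant in (2) cannot be improved for APDTR.

**Table 1.** Stepsize conditions, with $a=\|K\|^2\eta_x\eta_y$, $b=L_f\eta_x\eta_z$ and $\tau=a+2b/(2+\eta_z)$.

| Method | Earlier condition | This paper |
|---|---|---|
| ACV-I, ACV-II | $a+b\le1$ | $\tau<4/3$, exact |
| APDTR-I, APDTR-II, $\eta_z\ge1$ | $a+b\le1$ | $\tau<4/3$, exact |
| PDTR applied to (1) | $a+2L_f\eta_x<1$ | $a+2L_f\eta_x<4/3$, exact |
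| APDTR-I, APDTR-II, $\eta_z<1$ | $a+b\le1$ | $\tau<1$ sufficient, $b\le1+5\eta_z^{1/3}$ necessary |
| APGE, $\eta_z<1$ | $b\le1$ | threshold $1+\Theta(\eta_z^{1/3})$ |

## 3 Problem Setup

Let $f:\mathbb R^{d_x}\to\mathbb R$ be convex with $L_f$-Lipschitz gradient, let $g$ and $h$ be proper, closed and convex, and let $K:\mathbb R^{d_x}\to\mathbb R^{d_y}$ be linear. We assume that a solution exists, that is, a pair $(x^\star,y^\star)$ with
$$0\in\partial g(x^\star)+K^*y^\star+\nabla f(x^\star),\qquad Kx^\star\in\partial h^*(y^\star).\tag{3}$$
We write $D_f(z;x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$ and $u^k=\nabla f(z^k)$.

All four methods start from an arbitrary $(x^0,y^0,z^0)$ and use the primal step
$$x^{k+1}=\mathrm{prox}_{\eta_xg}\big(x^k-\eta_xK^*\tilde y^k-\eta_x\tilde u^k\big).$$
They arise from two independent choices:
$$\begin{aligned}
&\text{Form I:}&&y^{k+1}=\mathrm{prox}_{\eta_yh^*}\big(y^k+\eta_yK(2x^{k+1}-x^k)\big),&&\tilde y^k=y^k;\\
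&\text{Form II:}&&y^{k+1}=\mathrm{prox}_{\eta_yh^*}\big(y^k+\eta_yKx^k\big),&&\tilde y^k=2y^{k+1}-y^k;\\[4pt]
&\text{ACV:}&&(1+\eta_z)z^{k+1}=z^k+\eta_z(2x^{k+1}-x^k),&&\tilde u^k=u^k;\\
&\text{APDTR:}&&(1+\eta_z)z^{k+1}=z^k+\eta_zx^k,&&\tilde u^k=2u^{k+1}-u^k.
\end{aligned}$$
PDTR is obtained from APDTR by setting $z^{k+1}=x^k$.

**Definition 1.** Let $a\ge0$ and $b,\eta_z>0$. The triple $(a,b,\eta_z)$ is *admissible* for a method if the following holds in all dimensions. For every problem and all stepsizes with $\|K\|^2\eta_x\eta_y\le a$ and $L_f\eta_x\eta_z\le b$, and from every starting point, $(x^k,y^k,z^k)$ converges to $(x^\star,y^\star,x^\star)$ for some solution of (3).

Throughout, we set
$$\tau=a+\frac{2b}{2+\eta_z}.$$

### 3.1 A common recursion

For $k\ge1$, let $p^k\in\partial g(x^k)$ and $q^k\in\partial h^*(y^k)$ be the subgradients produced by the proximal steps. We call $y,q$ *reflected* in Form II, and $z,u$ *reflected* in APDTR. Put $\tilde w^k=2w^{k+1}-w^k$ for a reflected variable $w$, and $\tilde w^k=w^k$ otherwise. Combining consecutive updates of the reflected variables shows that every method satisfies
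$$\begin{aligned}
x^{k+1}-x^k&=-\eta_x\big(p^{k+1}+K^*\tilde y^k+\tilde u^k\big),\\
\tilde y^{k+1}-\tilde y^k&=-\eta_y\big(\tilde q^{k+1}-K(2x^{k+1}-x^k)\big),\\
\tilde z^{k+1}-\tilde z^k&=-\eta_z\big(\tilde z^{k+1}-(2x^{k+1}-x^k)\big).
\end{aligned}\tag{4}$$
If $\nabla f$ and $\partial h^*$ have affine graphs, the reflected pairs stay on these graphs, so $(x^k,\tilde y^k,\tilde z^k)$ is a trajectory of ACV-I. Any difference between the regions of convergence is therefore a nonlinear effect.

## 4 Accelerated Proximal Gradient Descent versus Extrapolation

We begin with $K=0$, where the separation already appears. Let $b_{\rm APGD}(\eta_z)$ and $b_{\rm APGE}(\eta_z)$ be the suprema of those $b$ for which $(0,b,\eta_z)$ is admissible for ACV and for APDTR, respectively.

**Theorem 1.**

1. For every $\eta_z>0$, $\ b_{\rm APGD}(\eta_z)=(4+2\eta_z)/3$.
2. For $\eta_z\ge1$, $\ b_{\rm APGE}(\eta_z)=(4+2\eta_z)/3$.
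3. For $0<\eta_z\le1$,
$$1+\tfrac13\eta_z^{1/3}\ \le\ b_{\rm APGE}(\eta_z)\ \le\ 1+5\eta_z^{1/3}.$$

The upper bound in part 3 comes from the following example, in which $\iota$ denotes an indicator function.

**Theorem 2.** Suppose that $\eta_z\le10^{-3}$, $L_f\eta_x\eta_z\ge1+5\eta_z^{1/3}$ and $0\le\mu_g\eta_x\le\eta_z^{2/3}$. Then there are an integer $N$ and a polytope $\mathcal P\subset\mathbb R^N$ such that APGE has a periodic orbit with nonconstant $x^k$ for
$$f=\tfrac{L_f}2\,\mathrm{dist}^2(\cdot,\mathcal P),\qquad g=\iota_{\mathbb R^N_+}+\tfrac{\mu_g}2\|\cdot\|^2.$$

Both theorems are proved in Appendix B. Along the orbit, each iteration shifts the coordinates cyclically by one place. Each coordinate grows on a time scale $\eta_z^{-1/3}$ and then drops to zero in a single step.

Theorem 2 covers the usual accelerated tuning. It therefore describes what happens when the smoothness constant is underestimated.

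**Corollary 1.** Let $g$ be $\mu_g$-strongly convex with $\mu_g>0$. Let $\hat L$ be an estimate of $L_f$ with $\kappa=\hat L/\mu_g\ge10^6$, and take $\eta_x=(\hat L\mu_g)^{-1/2}$ and $\eta_z=\kappa^{-1/2}$. If $L_f\le\frac43\hat L$, then APGD has iteration complexity $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$. If $L_f\ge(1+5\kappa^{-1/6})\hat L$, then APGE fails to converge on some problem with these constants.

Indeed, here $L_f\eta_x\eta_z=L_f/\hat L$ and $\mu_g\eta_x=\eta_z$. The second claim follows from Theorem 2. The first follows from Theorem 4 below with $h=0$, whose conjugate is strongly convex with every modulus.

## 5 The Four Accelerated Primal–Dual Methods

We now allow a general $K$. All proofs for this section are in Appendix C.

### 5.1 Reflecting the Point

**Theorem 3.** For ACV-I and for ACV-II, the triple $(a,b,\eta_z)$ is admissible if and only if $\tau<4/3$.

The bound $L_f\eta_x<2$ for proximal gradient descent is the case $a=0$, $\eta_z=1$. The bound for CP is the limit $b\to0$. The next result shows that the larger stepsizes retain acceleration. Let
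$$\mathcal E(x,y,z)=\frac{\|x-x^\star\|^2}{2\eta_x}+\frac{\|y-y^\star\|^2}{2\eta_y}+\frac{D_f(z;x^\star)}{\eta_z}.$$

**Theorem 4.** Let $g$ be $\mu_g$-strongly convex and let $h^*$ be $\mu_{h^*}$-strongly convex. If $\|K\|^2\eta_x\eta_y+L_f\eta_x\eta_z\le4/3$, then ACV-I and ACV-II satisfy
$$\mathcal E(x^k,\tilde y^k,z^k)\le C\,\theta^k\,\mathcal E(x^0,y^0,z^0),\qquad \theta^{-1}=1+\tfrac13\min\{2\mu_g\eta_x,\ 2\mu_{h^*}\eta_y,\ \eta_z,\ 3\},$$
where $C$ is an absolute constant.

### 5.2 Reflecting the Gradient

**Theorem 5.** The following statements hold in both Form I and Form II.

1. If $\eta_z\ge1$, then $(a,b,\eta_z)$ is admissible for APDTR if and only if $\tau<4/3$.
2. If $\eta_z<1$, then $\tau<1$ is sufficient for admissibility, while $\tau<4/3$ and $b\le1+5\eta_z^{1/3}$ are necessary.
3. For $\ell>0$, PDTR converges for all problems, stepsizes and starting points with $\|K\|^2\eta_x\eta_y\le a$ and $L_f\eta_x\le\ell$ if and only if $a+2\ell<4/3$.

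**Corollary 2.** The largest constant that can replace $1$ in (2), while guaranteeing convergence for every $\eta_z$, is $4/3$ for ACV-I and ACV-II, and is $1$ for APDTR-I and APDTR-II.

The proofs indicate why the choice between Forms I and II is harmless while the other choice is not. For $(\tilde y,\tilde q)$ they need only a summed monotonicity inequality, which reflection preserves. For $(\tilde z,\tilde u)$ and small $\eta_z$ they need a summed cyclic monotonicity inequality, which reflection does not preserve.

## 6 Conclusion and Future Work

The placement of the reflection affects the stability of the accelerated methods. Reflecting the point gives the full quadratic stability region. Reflecting the gradient loses a quarter of the range of $L_f\eta_x\eta_z$ as $\eta_z\to0$.

We have not determined the exact region of APDTR for $\eta_z<1$. Our constants establish a strict gap for $\eta_z<15^{-3}$, and the largest $\eta_z$ at which a gap occurs is unknown. It also remains open whether the gap can occur in a dimension independent of $\eta_z$.

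# Appendix

## A Auxiliary Lemmas

**Normalization.** Fix a solution and translate it to the origin. Subtract from $f,g,h^*$ the affine minorants supplied by (3). Rescale $x,z$ by $\eta_x^{-1/2}$ and $y$ by $\eta_y^{-1/2}$. The methods keep their form. Writing $\eta=\eta_z$ and $\ell=b/\eta$, we may thus assume:

- $\eta_x=\eta_y=1$, $\|K\|^2\le a$, and $f$ is $\ell$-smooth;
- $f,g,h^*$ are nonnegative and vanish at $0$.

The strong convexity moduli become $\mu=\mu_g\eta_x$ and $\nu=\mu_{h^*}\eta_y$. We write $\Delta w^k=w^{k+1}-w^k$.

**Lemma 1.** If $\tau\ge4/3$, then $(a,b,\eta)$ is not admissible for any of the four methods.

*Proof.* Decrease $a$ and $b$ by a common factor so that $\tau=4/3$. In dimension one, take $f(x)=\ell x^2/2$, $g=h^*=0$ and $K=\sqrt a$. The sequences
$$x^k=(-1)^k,\qquad\tilde y^k=\tfrac32K(-1)^k,\qquad\tilde z^k=\tfrac{3\eta}{2+\eta}(-1)^k$$
satisfy (4), whose first line reduces to $2=3\tau/2$. Setting $w^k=-\tilde w^k/3$ for each reflected variable gives a trajectory of the method. ∎

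**Fourier notation.** For square-summable sequences on $\mathbb Z$, let $[p,x]=\sum_k\langle p^k,x^k\rangle$ and $\|x\|_2^2=[x,x]$. Let $\hat x=\sum_kx^k\zeta^k$, where $\zeta=e^{-i\omega}$. We identify a function of $\zeta$ with the corresponding convolution operator, so that $(\zeta x)^k=x^{k-1}$. Put
$$s=1-\zeta,\qquad c=1-\cos\omega\in[0,2],\qquad\sigma=\eta+s,\qquad\Gamma=\zeta(2-\zeta)=1-s^2.$$
Then
$$|s|^2=s+\bar s=2c,\qquad|\sigma|^2=\eta^2+2(1+\eta)c,\qquad|\Gamma|^2=1+4c,\qquad\mathrm{Re}\,\Gamma=1+2c-2c^2.$$
Consequently, for real $m$,
$$|1+cm-\Gamma|^2=c^2\big((m-2)^2+4cm\big).\tag{5}$$
Reflection is the operator $2\bar\zeta-1$, whose squared modulus is $1+4c$.

Let $\mathcal M$ be the cone of functions $m_0+\sum_{j\ne0}m_j(1-\zeta^j)$ with all $m_j\ge0$ and $\sum_j|j|m_j<\infty$. It contains $1$, $s$, $c$ and $\sin^2\omega$, and it is closed under conjugation.

**Lemma 2.** Let $M\in\mathcal M$, and let all sequences below be square-summable.

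1. If $\varphi\ge0$ is convex, $\varphi(0)=0$ and $p^k\in\partial\varphi(x^k)$ for all $k$, then $[p,Mx]\ge0$.
2. If $u^k=\nabla f(z^k)$ for all $k$, then $[u,M(z-u/\ell)]\ge0$.

*Proof.* We have $0\le\varphi(x^k)\le\langle p^k,x^k\rangle$. Hence $[p,x]\ge0$ and $\varphi(x^k)$ is summable. Summing $\langle p^k,x^k-x^{k-j}\rangle\ge\varphi(x^k)-\varphi(x^{k-j})$ gives $[p,(1-\zeta^j)x]\ge0$, which proves part 1. For part 2, apply part 1 to $\bar M$ and the convex function $\varphi=f^*-\|\cdot\|^2/(2\ell)$, for which $z^k-u^k/\ell\in\partial\varphi(u^k)$. ∎

Call $(M_g,M_f)$ a *valid pair* if $M_g\in\mathcal M$ and, in addition, $M_f\in\mathcal M$ for ACV or $(1+4c)M_f\in\mathcal M$ for APDTR. Define
$$F=\frac{|M_g-\Gamma M_f/\sigma|^2}{4\,\mathrm{Re}\,M_f}.$$

**Lemma 3 (Convergence criterion).** Suppose that a valid pair is positive at $\zeta=1$ and that, for some $\varepsilon>0$ and all $\zeta\ne1$ on the unit circle,
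$$\mathrm{Re}(\bar sM_g)-a\,\frac{|M_g-\Gamma|^2}{4c}-bF\ \ge\ \varepsilon c.\tag{6}$$
Then $(a,b,\eta)$ is admissible for both forms of the method.

*Proof.* For $t\in[0,1]$ and $\lambda\ge0$, consider sequences vanishing for $k\le0$ and satisfying
$$\begin{aligned}
(s+\lambda)x+p+t\zeta(K^*\tilde y+\tilde u)&=e_1,\\
(s+\lambda)y+q-t\rho_yKx&=e_2,\\
\sigma z-t\eta\rho_zx&=e_3,
\end{aligned}\tag{7}$$
with $p^k\in\partial g(x^k)$, $q^k\in\partial h^*(y^k)$ and $u^k=\nabla f(z^k)$. Here $\rho_w=\zeta$ if $w$ is reflected, and $\rho_w=2-\zeta$ otherwise.

The input $e=(e_1,e_2,e_3)$ determines $\xi=(x,y,z)$ uniquely and causally, by proximal steps taken in the same order as in the method. The iterates of the method for $k\ge1$ solve (7) with $t=1$, $\lambda=0$, and an input supported at $k=1$ that encodes the starting point.

*Step 1: an estimate for square-summable solutions.* Suppose that $e$ and $\xi$ are square-summable. Then so are $u,p,q$. By Lemma 2, the validity of the pair, and $1+4c\in\mathcal M$,
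$$0\le[p,M_gx]+[\tilde q,\tilde y]+\eta^{-1}[\tilde u,M_f(\tilde z-\tilde u/\ell)].$$
Apply the reflection to the lines of (7) that belong to reflected variables. This turns their $\rho$ into $2-\zeta$. Denote the resulting inputs by $\tilde e_2,\tilde e_3$. Substituting for $p,\tilde q,\tilde z$ and using Parseval's identity gives
$$\frac1{2\pi}\int_{-\pi}^{\pi}Q\,d\omega+\lambda[x,M_gx]+\lambda\|\tilde y\|_2^2\le I,$$
where
$$I=[e_1,M_gx]+[\tilde e_2,\tilde y]+\eta^{-1}[\tilde u,M_f\sigma^{-1}\tilde e_3].$$
With $X,Y,U$ denoting the transforms of $x,\tilde y,\tilde u$, the integrand is
$$\begin{aligned}Q={}&\mathrm{Re}(\bar sM_g)\|X\|^2+c\|Y\|^2+\frac{\mathrm{Re}\,M_f}b\|U\|^2\\&+t\,\mathrm{Re}\Big(\bar\zeta(M_g-\Gamma)\,Y^{\mathsf H}KX+\bar\zeta(M_g-\Gamma M_f/\sigma)\,U^{\mathsf H}X\Big).\end{aligned}$$

Since $|1-\zeta^j|\le|j||s|$, we have $\mathrm{Re}(\bar sM_g)=\mathcal O(c)$. By (6), both subtracted terms in (6) are then $\mathcal O(c)$. So (6) persists, with $\varepsilon/2$, when their denominators are multiplied by a constant slightly below one. Young's inequality now bounds $Q$ below by a positive multiple of $c\|X\|^2+c\|Y\|^2+\mathrm{Re}\,M_f\,\|U\|^2$.

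Moreover, $\mathrm{Re}\,M_g\ge M_g(1)>0$ and $\mathrm{Re}\,M_f\ge M_f(1)/9>0$, and reflection does not decrease norms. Hence, for some $\varepsilon'>0$ independent of $t$ and $\lambda$,
$$\varepsilon'\big(\|sx\|_2^2+\|sy\|_2^2+\|u\|_2^2+\lambda\|x\|_2^2+\lambda\|y\|_2^2\big)\le I.\tag{8}$$
For $\lambda>0$, this and the last line of (7) give $\|\xi\|_2\le C_\lambda\|e\|_2$, uniformly in $t$.

*Step 2: continuation.* Fix $\lambda>0$. Call $t$ stable if every square-summable input gives a square-summable solution. The value $t=0$ is stable, since (7) then consists of three uncoupled strict contractions fixing the origin.

If $t$ is stable, Step 1 and causality give $\|\xi\|_{[1,n]}\le C_\lambda\|e\|_{[1,n]}$ for all inputs and all $n$, where the norms are restricted to the indices $1,\dots,n$. A solution for $t'$ is a solution for $t$ whose input is changed by at most $C'|t-t'|\,\|\xi\|_{[1,n]}$, with $C'$ a fixed constant. Hence $t'$ is stable whenever $|t-t'|\le1/(2C'C_\lambda)$. Finitely many such steps show that $t=1$ is stable.

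*Step 3: removing the regularization.* Take $t=1$ and the input that encodes the starting point. We have $\|x^k\|\le\sqrt k\,\|sx\|_2$, and likewise for $y$. Since $\sum|j|m_j<\infty$, it follows that
$$I\le C\big(\|sx\|_2+\|sy\|_2+\|u\|_2\big)$$
with $C$ independent of $\lambda$. By (8), these three norms are bounded uniformly in $\lambda>0$. Each iterate is continuous in $\lambda$. Letting $\lambda\to0$, Fatou's lemma shows that $\Delta x$, $\Delta y$ and $u$ are square-summable for the method itself. By the $z$-update, so is $\Delta z$.

*Step 4: convergence.* The updates now give
$$u^k\to0,\qquad p^k+K^*y^k\to0,\qquad q^k-Kx^k\to0,\qquad z^k-x^k\to0.\tag{9}$$
Consider the Lyapunov function of Sadiev et al. (2026),
$$\Psi_k=\tfrac12\|x^k\|^2+\tfrac12\|y^k\|^2+\tfrac1\eta f(z^k)\pm\langle K^*y^k,x^k\rangle\pm\langle u^k,x^k\rangle,$$
with a plus sign for each reflected variable. Pair the three updates with $x^{k+1}$, $y^{k+1}$ and $u^{k+1}/\eta$. Use the convexity of $f$ and the nonnegativity of $\langle p,x\rangle$, $\langle q,y\rangle$ and $\langle u,z\rangle$. This gives
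$$\Psi_{k+1}-\Psi_k\le\mp\langle K^*\Delta y^k,\Delta x^k\rangle\mp\langle\Delta u^k,\Delta x^k\rangle,$$
and the right-hand side is absolutely summable.

By (9) and the same sign conditions,
$$-o(1)\|y^k\|\le\langle y^k,Kx^k\rangle\le o(1)\|x^k\|,\qquad|\langle u^k,x^k\rangle|\le o(1)\|x^k\|.$$
Since $\Psi_k$ is bounded above, the iterates are bounded, and therefore $\Psi_k$ converges. Its two cross terms tend to zero, as does $f(z^k)\le\langle u^k,z^k\rangle$. Thus $\|x^k\|^2+\|y^k\|^2$ converges, whichever solution was chosen as the origin. By (9), every cluster point is a solution. Choosing one as the origin proves convergence. ∎

For APDTR we write $M_f=P/(1+4c)$ with $P\in\mathcal M$. Then
$$F=\frac{|\bar\Gamma\sigma M_g-P|^2}{4|\sigma|^2\,\mathrm{Re}\,P}.\tag{10}$$
The *basic pair* is $M_g=1$, $P=\sigma$. Since $|1-\Gamma|^2=4c^2$, the left-hand side of (6) for this pair equals
$$c\Big(1-a-\frac{bc}{\eta+c}\Big)\ \ge\ (1-\tau)c.\tag{11}$$

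## B Additional Proofs of Section 4

### B.1 Proof of Theorem 1

Parts 1 and 2 are the case $a=0$ of Theorem 3 and of Theorem 5(1), which are proved independently in Appendix C.

For $\eta\le10^{-3}$, the upper bound in part 3 follows from Theorem 2. For $10^{-3}<\eta\le1$ it follows from Lemma 1, because then $(4+2\eta)/3\le1+4\eta^{1/3}$.

For the lower bound, let $\phi=\frac12\eta^{1/3}\le\frac12$, $r=1-\phi$ and $W=1-r\zeta=\phi+rs$. Set
$$T=1-\frac{\phi^2s}W,\qquad M_g=\frac s\sigma\,T,\qquad P=s(1+\phi\bar s)=s+2\phi c.$$

**Validity.** Clearly $P\in\mathcal M$. With $\beta=1/(1+\eta)$,
$$\frac s\sigma=\beta\Big(1-(1-\beta)\sum_{j\ge1}\beta^{j-1}\zeta^j\Big),\qquad T=1-\phi^2+\phi^3\sum_{j\ge1}r^{j-1}\zeta^j.$$
So for $j\ge1$, the coefficient of $\zeta^j$ in $M_g/\beta$ is at most
$$\phi^3r^{j-1}-(1-\phi^2)(1-\beta)\beta^{j-1}.$$
This is nonpositive, because $1-\beta\le\sqrt\eta/2\le\phi$ gives $r\le\beta$, and $(1-\phi^2)(1-\beta)\ge3\eta/8\ge\phi^3$. The coefficients decay geometrically and $M_g(1)=0$. Hence $M_g\in\mathcal M$.

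**The frequency inequality.** Using $\bar\Gamma=1-\bar s^2$ and $\bar\Gamma s=-\bar s(1+\bar s)$, we find
$$\bar\Gamma T-1-\phi\bar s=-\frac{\bar s}W\Big((\bar s+\phi)(\phi+rs)-\phi^2(1+\bar s)\Big)=-\frac{2(1-\phi^2)c\,\bar s}W.$$
Since $\mathrm{Re}\,P=(1+2\phi)c$, formula (10) gives
$$F=\frac{4(1-\phi^2)^2c^3}{(1+2\phi)|\sigma|^2|W|^2}.$$
The series for $T$ shows that $\mathrm{Re}\,T\ge1-2\phi^2\ge\frac12$. Also $|W|^2=\phi^2+2rc$ and $\mathrm{Re}\,W=\phi+rc$, so
$$\mathrm{Re}(\bar sT)=c\,\frac{\phi^2(1-2\phi)+2r(1-\phi^2)c}{|W|^2}\ge\frac{2r(1-\phi^2)c^2}{|W|^2}.$$
As $|\sigma|\le3$, it follows that
$$\mathrm{Re}(\bar sM_g)=\frac{2c}{|\sigma|^2}\big(\eta\,\mathrm{Re}\,T+\mathrm{Re}(\bar sT)\big)\ge\frac{\eta c}9+\frac{1+2\phi}{1+\phi}\,F.$$
Thus (6) holds for $a=0$ and $b=(1+2\phi)/(1+\phi)\ge1+\frac13\eta^{1/3}$.

This pair vanishes at $\zeta=1$, so we add to it a small positive multiple of the basic pair. The quantity $F$ is convex and positively homogeneous in $(M_g,P)$, hence subadditive. By (11), inequality (6) persists with a smaller $\varepsilon$, and Lemma 3 applies. ∎

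### B.2 Proof of Theorem 2

APGE depends on $f,g,\eta_x$ only through $\eta_xf$ and $\eta_xg$. So we may take $\eta_x=1$, $L_f=\ell=b/\eta$ and $\mu_g=\mu$. No translation is made in this proof. Put
$$\delta=\eta^{1/3}\le\tfrac1{10},\qquad r=1-\delta,\qquad\gamma=\frac{\delta+\mu}{1+\delta},\qquad S=\frac1{1-r^2}=\frac1{\delta(2-\delta)}.$$
The assumptions $0\le\mu\le\delta^2$ and $b\ge1+5\delta$ give
$$\frac\delta{1+\delta}\le\gamma\le\delta,\qquad\frac{1+2\delta}b<(1-\delta)^2<\frac1{1+\delta}.\tag{12}$$

**The wave on $\mathbb Z$.** We look for iterates of the form $x^k_i=\mathsf x(i-k)$, and likewise for $z$ and $u$. The APGE updates become
$$\begin{aligned}
(1+\mu)\mathsf x(i)+\mathsf p(i)&=\mathsf x(i+1)-2\mathsf u(i)+\mathsf u(i+1),\\
(1+\eta)\mathsf z(i)&=\mathsf z(i+1)+\eta\,\mathsf x(i+1),
\end{aligned}\tag{13}$$
together with the normal cone conditions $\mathsf x\ge0$, $\mathsf p\le0$ and $\mathsf x(i)\mathsf p(i)=0$. Define
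$$\mathsf x(i)=\begin{cases}r^i,&i\ge0,\\0,&i<0,\end{cases}\qquad\mathsf u(i)=\begin{cases}-\gamma r^i,&i\ge0,\\r^{-1-i},&i<0,\end{cases}\qquad\mathsf z(i)=\eta\sum_{l\ge1}\beta^l\,\mathsf x(i+l),$$
where $\beta=1/(1+\eta)$. The second line of (13) holds. The first line gives
$$\mathsf p(i)=0\ \ (i\ge0),\qquad\mathsf p(-1)=-1-\gamma,\qquad\mathsf p(i)=(1-2r)r^{-2-i}\ \ (i\le-2).$$
So the normal cone conditions hold as well.

**The correlation inequality.** Let $\mathsf w=\mathsf z-\mathsf u/\ell$ and $R(j)=\eta^{-1}\sum_i\mathsf u(i)\mathsf w(i+j)$. To realize $u^k$ as the gradient of a squared distance, we need
$$R(0)>\sup_{j\ne0}R(j).\tag{14}$$
Geometric summation gives
$$\begin{aligned}
X(j)&:=\textstyle\sum_i\mathsf u(i)\mathsf x(i+j)=\max(j,0)\,r^{j-1}-\gamma Sr^{|j|},\\
U(j)&:=\textstyle\sum_i\mathsf u(i)\mathsf u(i+j)=(1+\gamma^2)Sr^{|j|}-\gamma|j|r^{|j|-1}.
\end{aligned}$$
We have $R=Z-U/b$, where $Z(j)=\sum_{l\ge1}\beta^lX(j+l)$. Therefore
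$$R(j)-R(j+1)=X(j+1)-\eta Z(j)-\frac{U(j)-U(j+1)}b.\tag{15}$$

For $j\ge0$, the bound $\gamma\le\delta$ gives
$$U(j)-U(j+1)\le r^j\Big(\frac{1+\gamma^2}{1+r}+\gamma\Big)\le r^j\,\frac{1+2\delta}{2-\delta},\qquad X(j+1)\ge r^j\Big(j+\frac1{2-\delta}\Big).$$
Moreover, $\eta Z(j)\le\delta^3\sum_{l\ge1}(j+l)r^{j+l-1}=r^j(\delta^2j+\delta)$. By (15) and (12),
$$R(j)-R(j+1)\ge\frac{r^j}{2-\delta}\Big((1-\delta)^2-\frac{1+2\delta}b\Big)>0\qquad(j\ge0).$$

For $j<0$ we have $Z(j)\ge0$. Indeed, $r<\beta$ and $X(i)<0$ for $i\le0$, so
$$\beta^jZ(j)=\sum_{i>j}\beta^iX(i)\ge\sum_{i\in\mathbb Z}\beta^iX(i)=\frac1{1-r\beta}\Big(\frac\beta{1-r\beta}-\frac\gamma{1-r/\beta}\Big).$$
The first term in the bracket is $1/(\delta+\eta)\ge5$, and the second is at most $\delta/(\delta-\eta)\le2$. Now use (15) at $j=-m-1$, the evenness of $U$, and (12):
$$R(-m)-R(-m-1)\ge\frac{r^m}{2-\delta}\Big(\frac1{1+\delta}-\frac{1+2\delta}b\Big)>0\qquad(m\ge0).$$
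Thus $R$ increases strictly up to $j=0$ and decreases strictly afterwards, which proves (14).

**Passing to finite dimension.** Truncate $\mathsf x$ and $\mathsf p$ to $|i|\le n$. Redefine $\mathsf u$ and $\mathsf z$ as the summable solutions of (13). They are obtained from $\mathsf x,\mathsf p$ by convolution with summable kernels, so they converge in $\ell^1$ to the original profiles as $n\to\infty$. Fix $n\ge1$ so large that (14) still holds.

For $N>2n$, periodize every profile by summing over residue classes modulo $N$. Equations (13) then hold on $\mathbb Z/N\mathbb Z$. The normal cone conditions also hold, since the supports of $\mathsf x$ and $\mathsf p$ remain disjoint. The correlation becomes $\sum_mR(j+mN)$. For $|j|\le N/2$, it differs from $R(j)$ by at most $\sum_{|i|\ge N/2}|R(i)|$. So for large $N$ it is maximal at $j=0$.

Let $x^k,z^k,u^k,w^k\in\mathbb R^N$ be the cyclic shifts of the periodized profiles, and let
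$$\mathcal P=\mathrm{conv}\{w^0,\dots,w^{N-1}\}.$$
Maximality of the correlation means that $\langle u^k,w^j-w^k\rangle\le0$ for all $j,k$. Since $z^k-w^k=u^k/\ell$, the point $w^k$ is the projection of $z^k$ onto $\mathcal P$. Hence the $\ell$-smooth convex function $f=\frac\ell2\mathrm{dist}^2(\cdot,\mathcal P)$ satisfies $\nabla f(z^k)=u^k$.

By (13), $(x^k,z^k)$ is an $N$-periodic orbit of APGE. The sequence $x^k$ is nonconstant because $\mathsf x(0)=1$ and $\mathsf x(-1)=0$. The problem has a solution because $f+g$ is coercive. ∎

## C Additional Proofs of Section 5

### C.1 Proof of Theorem 3

Necessity is Lemma 1. For sufficiency, take the valid pair $M_g=1+c$, $M_f=\sigma$. By (5), $|M_g-\Gamma|^2=c^2(1+4c)$. The left-hand side of (6) is therefore
$$c\left(1+c-\frac{1+4c}4\Big(a+\frac{bc}{\eta+c}\Big)\right)\ \ge\ c(1+c)\Big(1-\frac34\tau\Big).$$
Here we used $1+4c\le3(1+c)$ and $c/(\eta+c)\le2/(\eta+2)$, both valid for $c\le2$. If $\tau<4/3$, Lemma 3 applies. ∎

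### C.2 Proof of Theorem 4

In the normalization of Appendix A we have $a+b\le4/3$. Write
$$d^k=x^{k+1}-x^k,\qquad v^k=K^*\tilde y^k+u^k,\qquad E_k=\mathcal E(x^k,\tilde y^k,z^k).$$
Put $\pi_k=0$ in Form I, and $\pi_k=\langle q^{k+1}-\nu y^{k+1},y^{k+1}\rangle\ge0$ in Form II. In both forms,
$$\langle\tilde q^{k+1},\tilde y^{k+1}\rangle\ge\nu\|\tilde y^{k+1}\|^2+2\pi_{k+1}-\pi_k.\tag{16}$$
In Form I this is strong monotonicity. In Form II it follows from the monotonicity of $\partial h^*-\nu\,\mathrm{Id}$ and the identity
$$\langle2q'-q,2y'-y\rangle=2\langle q',y'\rangle-\langle q,y\rangle+2\langle q'-q,y'-y\rangle.$$
The Cauchy–Schwarz inequality gives, for all $y$ and $u$,
$$\tfrac12\|y\|^2+\tfrac1{2b}\|u\|^2\ge\tfrac38\|K^*y+u\|^2.\tag{17}$$
Our Lyapunov function is
$$V_k=E_k-\langle v^k,x^k\rangle+\tfrac14\|d^k\|^2+\pi_k.$$

**Descent.** Pair the lines of (4) with $x^{k+1}$, $\tilde y^{k+1}$ and $u^{k+1}/\eta$. Use $D_f(z^k;z^{k+1})\ge\|\Delta u^k\|^2/(2\ell)$, $\langle u,z\rangle\ge f(z)$ and $\langle p,x\rangle\ge\mu\|x\|^2$, together with (16) and (17). With
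$$\mathcal D_k=\mu\|x^k\|^2+\nu\|\tilde y^k\|^2+f(z^k)+\pi_k,$$
we obtain
$$V_{k+1}-V_k+\mathcal D_{k+1}\le\tfrac14\|d^{k+1}\|^2-\tfrac34\|d^k\|^2-\tfrac38\|\Delta v^k\|^2+\langle\Delta v^k,d^k\rangle.$$
Add to the right-hand side the nonnegative quantity
$$\tfrac12\langle p^{k+2}-p^{k+1},d^{k+1}\rangle=-\tfrac12\langle d^{k+1}-d^k+\Delta v^k,d^{k+1}\rangle.$$
The sum equals
$$-\tfrac38\big\|\Delta v^k-\tfrac43d^k+\tfrac23d^{k+1}\big\|^2-\tfrac1{12}\|d^k+d^{k+1}\|^2.$$
Hence $V_{k+1}\le V_k-\mathcal D_{k+1}$.

**Comparison with $E_k$.** Drop the index $k$. Since $f(z)\ge\|u\|^2/(2\ell)$, inequality (17) gives $E\ge\frac12\|x\|^2+\frac38\|v\|^2$. The inequality $\langle p^{k+1},x^{k+1}\rangle\ge0$ reads
$$\langle d+v,x+d\rangle\le0,\quad\text{or equivalently}\quad\|2d+x+v\|\le\|x-v\|.$$
So $\|d\|^2\le\|x\|^2+\|v\|^2$, and therefore
$$V\le E+\tfrac34(\|x\|^2+\|v\|^2)+\pi\le3E+\pi.$$
For the lower bound, add the nonpositive term $\frac12\langle d+v,x+d\rangle$ to $V$ and minimize over $d$. This gives $V\ge E-\frac12\langle v,x\rangle-\frac1{12}\|x+v\|^2$, and so
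$$V-\tfrac1{30}E\ge\tfrac25\|x\|^2+\tfrac{67}{240}\|v\|^2-\tfrac23\langle v,x\rangle\ge0,$$
because $\frac25\cdot\frac{67}{240}\ge\frac19$.

**The rate.** We have
$$\mathcal D_k\ge\min\{2\mu,2\nu,\eta\}E_k+\pi_k\ge(\theta^{-1}-1)V_k.$$
Thus $V_{k+1}\le\theta V_k$ and $E_k\le30\,\theta^k(3E_0+\pi_0)$. In Form I this is the claim. In Form II, $y^1+q^1=y^0+Kx^0$ and $\langle y^1,q^1\rangle\ge0$, so $\|y^1\|$ and $\|q^1\|$ are at most $\|y^0+Kx^0\|$. As $\|K\|^2\le4/3$, both $E_0$ and $\pi_0$ are bounded by absolute multiples of $\mathcal E(x^0,y^0,z^0)$. ∎

### C.3 Proof of Theorem 5

**Part 1.** Necessity is Lemma 1. For sufficiency, take
$$M_g=G:=1+c+\sin^2\omega=1+3c-c^2,\qquad P=P_1+(\eta-1)(1+4c),\qquad P_1=1+12c+s.$$
For $\eta\ge1$, both $G$ and $P$ belong to $\mathcal M$ and are positive at $\zeta=1$. By (5) with $m=3-c$,
$$|G-\Gamma|^2=c^2\big(3G-(2-c)\big)\le3c^2G.\tag{18}$$

Let $H=(1+4c)G$ and $B=\mathrm{Re}\,P_1=1+13c$. Then $H-B=-(3-4c)\sin^2\omega$, and
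$$|\bar\zeta H-P_1|^2=2cHB+(H-B)^2-(2H-1)\sin^2\omega.$$
Expanding, with $\sin^2\omega=c(2-c)$, we get
$$2H-1-(3-4c)^2\sin^2\omega=(1-2c)^2+11c^2+16c^2(2-c)^2\ge0.$$
Hence
$$|\bar\zeta H-P_1|^2\le2cHB.\tag{19}$$

Since $\sigma=(1+s)+(\eta-1)$ and $\bar\Gamma(1+s)=\bar\zeta(1+4c)$,
$$\bar\Gamma\sigma G-P=(\bar\zeta H-P_1)+(\eta-1)\bar\Gamma(G-\Gamma),\qquad\mathrm{Re}\,P=B+(\eta-1)|\Gamma|^2.$$
The Cauchy–Schwarz inequality, (18) and (19) give
$$\frac{|\bar\Gamma\sigma G-P|^2}{\mathrm{Re}\,P}\le2cH+3(\eta-1)c^2G=cG\big(2+(5+3\eta)c\big)\le cG\,\frac{6|\sigma|^2}{2+\eta}.$$
The last step compares two affine functions of $c$. They agree at $c=2$. At $c=0$ the inequality is $2+\eta\le3\eta^2$, which holds for $\eta\ge1$.

By (10), $F\le\frac34\cdot\frac2{2+\eta}\,cG$. Together with (18), this shows that the left-hand side of (6) is at least $cG(1-\frac34\tau)$. Since $G\ge1$, Lemma 3 applies when $\tau<4/3$.

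**Part 2.** Sufficiency follows from (11) and Lemma 3. Necessity follows from Lemma 1 and Theorem 1(3), because admissibility of $(a,b,\eta)$ implies that of $(0,b,\eta)$.

**Part 3.** For PDTR, the last line of (7) is $z-t\zeta x=e_3$. Steps 1–3 of Lemma 3 hold with $(\sigma,\eta,b)$ replaced by $(1,1,\ell)$. Step 4 holds with the term $f(z^k)/\eta$ deleted from $\Psi_k$, on pairing $z^{k+1}=x^k$ with $u^{k+1}$.

The pair $M_g=1+c$, $M_f=1$ is valid because $1+4c\in\mathcal M$. The left-hand side of (6) equals
$$c\Big(1+c-\frac{1+4c}4(a+\ell c)\Big)\ge c(1+c)\Big(1-\frac34(a+2\ell)\Big),$$
which proves sufficiency. Necessity follows from the example of Lemma 1 with $a+2\ell=4/3$ and $\tilde z^k=3(-1)^k$. ∎

### C.4 Proof of Corollary 2

Since $b>0$, we have $\tau<a+b$. So $a+b\le4/3$ is sufficient for ACV by Theorem 3, and $a+b\le1$ is sufficient for APDTR by Theorem 5. Taking $a=0$ and letting $\eta\to0$ in Theorem 1 shows that neither constant can be increased. ∎
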